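\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\vol}{{\rm vol}\,}
\newcommand{\ql}{q_{\rm lin}}

\begin{document}

\title[What a persistence diagram is worth]{What a Persistence Diagram
Is Worth: Sharp Minimax Constants for Regression with Known Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A good sup-norm estimator of a regression function gives a good
estimator of its persistence diagram. We ask the converse question: how
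much better can the function be estimated when its diagram is known?
For H\"older classes of exponent $\beta\le1$ on a compact manifold of
dimension $d\ge2$, knowing the diagram of a Morse function is
asymptotically equivalent to multiplying the sample size by an explicit
number $q(d,\beta)$. This number depends on neither the manifold nor the
diagram. It equals $16/(3\pi)$ for Lipschitz functions on surfaces,
always exceeds $\sqrt2$, and tends to $\sqrt2$ as $d\to\infty$. We also
find the sharp minimax constant when the diagram is known only up to a
bottleneck error, and when only its number of points is bounded. Both
constants have sharp thresholds. Linear estimators achieve a strictly
smaller gain, which we compute. If $d\ge3$ or $\beta\ge1/64$, a single
nonlinear estimator achieves the full gain without being told the
diagram, while remaining minimax over the whole H\"older class.
\end{abstract}

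\maketitle

\section{Introduction}
\label{sec.intro}

Scientists who measure a noisy function on a curved domain often know
something about its shape beforehand. An image may be a deformation of a
template, or a potential may have only a few wells. Knowledge of this
kind does not depend on coordinates, and persistent homology is a
convenient way to express it. Two lines of work bear on its statistical
value.

In geometric statistics, the sup-norm risk over a H\"older class is known
down to its constant. Korostelev \cite{Ko} found the constant on an
interval, Donoho \cite{Do} related it to optimal recovery, and extensions
to spheres and to anisotropic classes are in \cite{Kl,Be}. Bubenik,
Carlsson, Kim and Luo \cite{BCKL} obtained the constant $C_0$ on a compact
Riemannian manifold. They combined it with the stability theorem to bound
the bottleneck risk of an estimated persistence diagram. Minimax rates
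for diagrams over larger classes were later obtained by Henneuse
\cite{He}. In \cite{BCKL} and \cite{He}, information passes from the
function to the diagram.

In computational topology, information is often passed the other way.
Functions are denoised by simplifying their diagrams \cite{BLW,NKSM}, and
Hacquard et al.\ \cite{HBBLP} prove oracle inequalities for regression on
manifolds with a persistence penalty. These papers do not determine how
much a topological assumption can gain. The closest sharp results that we
know are one-dimensional. D\"umbgen \cite{Du} finds optimal constants for
confidence bands for monotone and convex curves; see also \cite{DKM} for
inference with few local extrema. Monotonicity and convexity define convex
classes. The set of functions with a given diagram is far from convex,
since in higher dimensions a function may descend from a point along any
curve.

The sharp constant of \cite{BCKL} makes the converse question a precise
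one. The least favorable functions there are sums of many small bumps, and
each bump adds a point to the diagram. Does the risk fall below $C_0$ if
the diagram is given, and by how much? We show that it falls exactly as if
the sample size had been multiplied by
\begin{equation}\label{q}
 q=q(d,\beta)=\int_{\mathbb S^{d-1}}
 \left(\frac{2}{1+(1-\omega_d^2)^{\beta/2}}\right)^{d/\beta}d\omega ,
\end{equation}
where $d\omega$ is the uniform probability measure. Much stronger
information, the function itself up to a diffeomorphism, is worth no more.
Much weaker information, a certain polynomial bound on the number of
points in the diagram, is worth no less. An approximate diagram helps if
and only if its bottleneck error is below a threshold, equal to half of
the unconstrained sup-norm risk. As far as we know, no sharp minimax
constant under a persistence constraint has been found before in dimension
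two or more.

The paper is arranged as follows. Section~\ref{sec.top} contains the
topology and Section~\ref{sec.geo} the regression model and the estimator.
The results are stated in Section~\ref{sec.main}, discussed in
Section~\ref{sec.disc} and proved in Section~\ref{sec.proofs}. An Appendix
evaluates the constants.

\section{Topological Preliminaries}
\label{sec.top}

Throughout, $\M$ is a compact connected Riemannian manifold without
boundary, of dimension $d\ge2$ and with geodesic distance $\rho$. Points
of $\R^d$ are written $t=(t',t_d)$, and $s_+=\max(s,0)$.

As an illustration, consider how quickly a $1$-Lipschitz function can rise
from the origin of $\R^d$. The cone $|t|$ rises fastest, but it has a
local minimum, which persistent homology records. A function with no local
minimum must leave a way down. The distance to a ray,
\begin{equation}\label{ray}
 D(t)=\sqrt{|t'|^2+(t_d)_+^2},
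\end{equation}
is the limiting case of such a function, and it will take the place of the
cone in our extremal problem.

\subsection{Persistent topology}
We use homology with $\Z/2$ coefficients. For every continuous
$f:\M\to\R$, the sublevel sets of $f$ have a persistence diagram $\D_k(f)$
in each degree $k$ \cite{CSGO}. We write $\D(f)$ for the collection of
these diagrams. A point $(u,v)$ has lifespan $v-u$, which may be infinite.

\begin{definition}
For $s\ge0$, let $\nu(f,s)$ be the number of points of $\D(f)$ with
lifespan greater than $s$, counted with multiplicity over all degrees.
\end{definition}

For a Morse function $g$, the number $\nu(g,0)$ is finite. If the critical
values of $g$ are distinct, the symmetry theorem of \cite{CEH2} gives a
lifespan-preserving bijection between the finite points of $\D_0(-g)$ and
those of $\D_{d-1}(g)$. Each of $\D_0(-g)$ and $\D_d(g)$ has exactly one
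infinite point.

\subsection{Bottleneck distance}
Let $d_B$ be the bottleneck distance, maximized over the degrees. The
stability theorem \cite{CEH1,CSGO} states that for continuous $f$ and $g$,
\begin{equation}\label{stab}
 d_B(\D(f),\D(g))\le\|f-g\|_\infty .
\end{equation}
Matching a point to the diagonal costs at least half its lifespan. Hence
\begin{equation}\label{count}
 d_B(\D(f),\D(g))\le s/2\quad\text{implies}\quad \nu(f,s)\le\nu(g,0).
\end{equation}

\subsection{Connection to Statistics}
Our estimators use topology only through the following consequence of
Morse theory. It says that a function with a small diagram has few wells
and few peaks.

\begin{lemma}\label{wells}
Let $f$ be continuous and $s\ge0$. Let $V_1,\dots,V_m$ be disjoint
embedded closed balls with centers $z_i$. Suppose that for each $i$,
\[
 \min_{\partial V_i}f>f(z_i)+s\qquad\text{or}\qquad
 \max_{\partial V_i}f<f(z_i)-s .
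\]
Then $m\le2\nu(f,s)$.
\end{lemma}

\section{Nonparametric regression on manifolds}
\label{sec.geo}

We observe
\begin{equation}\label{model}
 y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
with independent $N(0,\sigma^2)$ errors. For given $0<\beta\le1$ and
$L>0$, the function $f$ belongs to
\[
 \Lambda(\beta,L)=\{f:\ |f(x)-f(z)|\le L\rho(x,z)^\beta
 \text{ for all }x,z\in\M\}.
\]
Put $\gamma=\beta/(2\beta+d)$. The rate and the constant of \cite{BCKL} are
\[
 \psi_n=\Big(\frac{\log n}{n}\Big)^{\gamma},\qquad
 C_0=L^{d/(2\beta+d)}\left(\frac{\sigma^2\,\vol\M\,(\beta+d)d^2}
 {\vol\mathbb S^{d-1}\,\beta^2}\right)^{\gamma}.
\]
Let $w$ be continuous and nondecreasing on $[0,\infty)$, with $w(0)=0$ and
at most polynomial growth. For a class $\mathcal F$ and an estimator
$\hat f$, define
\[
 r_n(\hat f,\mathcal F)=\sup_{f\in\mathcal F}
 \E\,w\big(\psi_n^{-1}\|\hat f-f\|_\infty\big),\qquad
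 r_n(\mathcal F)=\inf_{\hat f}r_n(\hat f,\mathcal F).
\]

\subsection{The design and the constants}
We measure heights in units of $a$ and lengths in units of $h$, where
\[
 a=C_0\psi_n,\qquad h=(a/L)^{1/\beta},\qquad N=n^{d/(2\beta+d)} .
\]
Thus $h^{-d}=N^{1-o(1)}$ and $h^{-d}=o(N)$. The definition of $C_0$ is
equivalent to
\begin{equation}\label{calib}
 \frac{\sigma^2\,\vol\M}{na^2h^d}=\frac{I}{2\log N},
\end{equation}
where
\[
 I=\int_{\R^d}(1-|t|^\beta)_+^2\,dt
 =\frac{2\beta^2\,\vol\mathbb S^{d-1}}{d(\beta+d)(2\beta+d)} .
\]

The design is fixed and evenly spread. Precisely, we assume that $\M$ has
a measurable partition $E_1,\dots,E_n$ with
\begin{equation}\label{design}
 \vol E_i=\frac{\vol\M}{n},\qquad
 \max_i\sup_{x\in E_i}\rho(x,x_i)=o(h).
\end{equation}
An independent uniform sample satisfies this almost surely, since its
$\infty$-transport distance from the uniform measure is $n^{-1/d}$ up to
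logarithmic factors \cite{GGHS}.

For $0\le\lambda\le\infty$ and $c>0$, let
\[
 \Delta_\lambda(t)=\frac{|t|^\beta+\min(|t|^\beta,\lambda+|t'|^\beta)}{2},
 \qquad
 J_\lambda(c)=\int_{\R^d}(c-\Delta_\lambda(t))_+^2\,dt .
\]
The function $J_\lambda$ is continuous and strictly increasing. Define
$c(\lambda)$ by
\[
 J_\lambda(c(\lambda))=I .
\]
In polar coordinates, with $q$ as in \eqref{q},
\begin{equation}\label{J0}
 J_\infty(c)=c^{1/\gamma}I,\qquad J_0(c)=q\,c^{1/\gamma}I .
\end{equation}
So $c(\lambda)$ is nondecreasing, from $c(0)=q^{-\gamma}$ to $1$. Moreover
$c(\lambda)<1$ if and only if $\lambda<1$, because exactly then is the open
set $\{t:\Delta_\lambda(t)<\min(1,|t|^\beta)\}$ nonempty.

For linear estimators we also need
\[
 \mu=\int_{\mathbb S^{d-1}}\Delta_0(\omega)\,d\omega,\qquad
 \ql=\mu^{-d/\beta}.
\]
Since $q=\int\Delta_0^{-d/\beta}d\omega$, Jensen's inequality gives
$1<\ql<q$.

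\subsection{An estimator}
Let $R=4^{1/\beta}$ and $B=\{t\in\R^d:|t|\le R\}$, and write $\|\cdot\|$
for the norm of $L^2(B)$. Call a function $p$ \emph{$1$-H\"older} if
$|p(t)-p(s)|\le|t-s|^\beta$ for all $t,s$. Let $\Hh_\lambda$ be the set of
$1$-H\"older functions on $B$ such that
\begin{equation}\label{regular}
 \min_{|t|=r}p\le p(0)+\lambda\quad\text{and}\quad
 \max_{|t|=r}p\ge p(0)-\lambda\qquad\text{for all }0<r\le R .
\end{equation}
Thus $\Hh_\infty$ consists of all $1$-H\"older functions on $B$.

Fix $\eta>0$. Let $z_1,\dots,z_m$ be a maximal $\eta h$-separated subset of
$\M$, and let $A_1,\dots,A_m$ be its Voronoi partition. Choose an
orthonormal frame at each $z_j$ and put $e_j(t)=\exp_{z_j}(ht)$. Let $\Pi$
be the operator that averages over a fixed finite partition of $B$ into
sets of diameter at most $\eta$. With $Y=\sum_iy_i1_{E_i}$, the local data
at $z_j$ are $Z_j=\Pi(Y\circ e_j)/a$. Every Borel rule $T:L^2(B)\to\R$
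gives an estimator
\begin{equation}\label{estimator}
 \hat f=a\sum_{j=1}^mT(Z_j)\,1_{A_j}.
\end{equation}

Our main rule depends on $\lambda$ and on a number $0<c\le2$. Call $p$
\emph{compatible} with $Z$ if
\[
 p\in\Hh_\lambda\text{ and }\|Z-p\|^2<J_\lambda(c),\qquad\text{or}\qquad
 p\in\Hh_\infty\text{ and }\|Z-p\|^2<J_\infty(c).
\]
A function with a well or a peak at the origin thus has to fit the data
more closely. Set
\begin{equation}\label{rule}
 T(Z)=\sup\{p(0):p\text{ is compatible with }Z\}-c .
\end{equation}
If no $p$ is compatible, let $T(Z)$ be the mean of $Z$ over $B$.

\section{Main Results}
\label{sec.main}

Let $f_0$ be a smooth Morse function in $\Lambda(\beta,L_0)$ for some
$L_0<L$, and let $0\le\lambda<\infty$. Let $K_n\to\infty$ with
$\log K_n/\log N\to\theta\in[0,1]$. We consider four classes:
\begin{align*}
 \mathcal O&=\{f\in\Lambda(\beta,L): f=f_0\circ\phi
   \text{ for a diffeomorphism }\phi\text{ of }\M\},\\
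 \mathcal P&=\{f\in\Lambda(\beta,L): \D(f)=\D(f_0)\},\\
 \mathcal B_n(\lambda)&=\{f\in\Lambda(\beta,L):
   d_B(\D(f),\D(f_0))\le\lambda C_0\psi_n/2\},\\
 \mathcal T_n(\lambda)&=\{f\in\Lambda(\beta,L):
   \nu(f,\lambda C_0\psi_n)\le K_n\}.
\end{align*}
By \eqref{count}, for all large $n$,
\begin{equation}\label{chain}
 \mathcal O\subset\mathcal P\subset\mathcal B_n(\lambda)
 \subset\mathcal T_n(\lambda).
\end{equation}
We begin with an upper bound on the largest class.

\begin{theorem}\label{thm.upper}
Let $\max(c(\lambda),\theta^\gamma)<c\le2$. For all sufficiently small
$\eta$, the estimator \eqref{estimator} with the rule \eqref{rule} satisfies
\[
 \limsup_{n\to\infty}r_n(\hat f,\mathcal T_n(\lambda))
 \le w\big((c+\eta^\beta)C_0\big).
\]
\end{theorem}

This bound is sharp, and it leads to the minimax risk of all four classes.

\begin{theorem}\label{thm.main}
For the regression model \eqref{model},
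\begin{align}
 \lim_{n\to\infty}r_n(\mathcal O)=\lim_{n\to\infty}r_n(\mathcal P)
  &=w\big(q^{-\gamma}C_0\big),\label{m1}\\
 \lim_{n\to\infty}r_n(\mathcal B_n(\lambda))
  &=w\big(c(\lambda)C_0\big),\label{m2}\\
 \lim_{n\to\infty}r_n(\mathcal T_n(\lambda))
  &=w\big(\max(c(\lambda),\theta^\gamma)\,C_0\big).\label{m3}
\end{align}
\end{theorem}

Taking $w(u)=u$ answers the question of the Introduction. The values of
$q$ are computed in the Appendix.

\begin{corollary}\label{cor}
If the persistence diagram is known, then
\[
 \inf_{\hat f}\sup_{f\in\mathcal P}\E\|\hat f-f\|_\infty
 \sim C_0\Big(\frac{\log n}{q\,n}\Big)^{\beta/(2\beta+d)} .
\]
Here $q(2,1)=16/(3\pi)$ and $q(3,1)=8/5$. In general $q(d,\beta)>\sqrt2$,
and $q(d,\beta)\to\sqrt2$ as $d\to\infty$, uniformly in $\beta$.
\end{corollary}

Theorem~\ref{thm.main} contains two thresholds. By \eqref{m2}, knowing the
diagram to bottleneck accuracy $\tau\psi_n$ lowers the constant if and
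only if $\tau<C_0/2$. By \eqref{m3} with $\lambda=0$, knowing that the
diagram has at most $N^\theta$ points multiplies the effective sample size
by $\min(q,1/\theta)$. This is as good as knowing the whole diagram if and
only if $\theta\le1/q$.

The next result shows that the gain can be had without staking anything on
the topological assumption. Its hypothesis $q\le16$ holds whenever $d\ge3$
or $\beta\ge1/64$.

\begin{theorem}\label{thm.adapt}
Suppose that $q\le16$ and $\theta=0$, for instance $K_n=\log n$. There is
one sequence of estimators $\hat f$ such that
\[
 \lim_{n\to\infty}r_n(\hat f,\Lambda(\beta,L))=w(C_0),\qquad
 \lim_{n\to\infty}r_n(\hat f,\mathcal T_n(0))=w(q^{-\gamma}C_0).
\]
It is therefore asymptotically minimax on $\Lambda(\beta,L)$ and,
simultaneously for every $f_0$, on $\mathcal P$.
\end{theorem}

On the whole H\"older class a kernel estimator is asymptotically minimax
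\cite{BCKL}. This fails once the diagram is known. Call $\hat f$
\emph{linear} if $\hat f=\ell_0+\sum_iy_i\ell_i$ for nonrandom bounded
measurable functions $\ell_i$ on $\M$, which may depend on $n$ and $f_0$.

\begin{theorem}\label{thm.lin}
For $\mathcal F=\mathcal O$ and for $\mathcal F=\mathcal P$,
\[
 \inf_{\hat f\ {\rm linear}}\ \sup_{f\in\mathcal F}\E\|\hat f-f\|_\infty
 \sim C_0\Big(\frac{\log n}{\ql\,n}\Big)^{\beta/(2\beta+d)} .
\]
In particular, no sequence of linear estimators is asymptotically minimax
on $\mathcal P$.
\end{theorem}

\section{Discussion}
\label{sec.disc}

For Lipschitz functions, the factors by which the diagram multiplies the
sample size are as follows.
\begin{center}
\begin{tabular}{l|ccc}
 & $d=2$ & $d=3$ & $d\to\infty$\\ \hline
 all estimators, $q$ & $1.698$ & $1.600$ & $\sqrt2\approx1.414$\\
 linear estimators, $\ql$ & $1.493$ & $1.406$ & $e^{1/4}\approx1.284$
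\end{tabular}
\end{center}
On a surface, the diagram is worth about $70\%$ more data, and a bound of
$n^{3\pi/32}\approx n^{0.29}$ on its number of points is worth as much.
The linear gain is easy to obtain: the optimal kernel is that of
\cite{BCKL}, tuned as if the H\"older constant were $\mu L$. The remaining
gain comes from using the data to locate the directions in which the
function descends and ascends.

The proof of Lemma~\ref{wells} uses only the degrees $0$, $d-1$ and $d$.
The lower bound in \eqref{m1} holds on a diffeomorphism orbit of $f_0$. (By
\cite{LB}, the orbits under isotopy are the path components of the set of
Morse functions with a given diagram.) Hence neither the other degrees nor
finer invariants, such as the Reeb graph, can lower the constant further.

Some cases are not covered. Our lower bound needs a second dimension in
which to corrugate a function without creating critical points, so it does
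not apply to the circle. We do not know whether Theorem~\ref{thm.adapt}
needs the hypothesis $q\le16$, or whether one can adapt to all $\lambda$
and $\theta$ at once. We have not tried to make the rule \eqref{rule} fast
to compute.

\section{Proofs}
\label{sec.proofs}

Choosing an estimate from among the values compatible with the data is the
idea of optimal recovery \cite{Do}, and Lemma~\ref{cube} is Korostelev's
argument \cite{Ko}. The main new steps are the inequality of
Lemma~\ref{sep} and the construction in Lemma~\ref{embed}. Constants $C$
do not depend on $n$ or $f$.

\subsection{Upper Bound}
We start with the lemma of Section~\ref{sec.top}.

\begin{proof}[Proof of Lemma~\ref{wells}]
Choose $\epsilon>0$ so that the hypothesis holds with $s+5\epsilon$ in
place of $s$. Let $g$ be a Morse function with distinct critical values and
$\|f-g\|_\infty<\epsilon$. Suppose that $V_i$ satisfies the first
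inequality, and let $v_i$ minimize $g$ on $V_i$. Then
$g>g(v_i)+s+3\epsilon$ on $\partial V_i$. Up to the level
$g(v_i)+s+3\epsilon$, the component of $v_i$ in the sublevel set therefore
stays in $V_i$ and has $v_i$ as its lowest point. So the point of $\D_0(g)$
born at $v_i$ has lifespan greater than $s+3\epsilon$. Different balls
give different points.

For balls satisfying the second inequality, apply this argument to $-g$
and use the symmetry theorem. One of the two types accounts for at least
$m/2$ balls, so $\nu(g,s+3\epsilon)\ge m/2$. By \eqref{stab},
$\nu(f,s)\ge m/2$.
\end{proof}

The next lemma says that, on every sphere, a straight ray is the cheapest
way down. Write $S_r=\{t:|t|=r\}$.

\begin{lemma}\label{cap}
Let $p\in\Hh_\lambda$ and $0<r\le R$. On $S_r$ put
\[
 U=r^\beta+p(0)-p,\qquad
 U_\lambda=(r^\beta-\lambda-|t'|^\beta)_+\,1_{\{t_d<0\}} .
\]
Then $U\ge0$, and $\int_{S_r}\Phi(U)\ge\int_{S_r}\Phi(U_\lambda)$ for every
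continuous nondecreasing $\Phi$.
\end{lemma}

\begin{proof}
The H\"older condition gives $U\ge0$. It suffices to compare the areas of
$\{U\ge x\}$ and $\{U_\lambda\ge x\}$ for $0<x\le r^\beta-\lambda$. Put
$s=(r^\beta-\lambda-x)^{1/\beta}<r$. The second set is the cap
$\{t\in S_r:t_d\le-\sqrt{r^2-s^2}\}$.

By \eqref{regular} there is a point $v$ with $|v|=\sqrt{r^2-s^2}$ and
$p(v)\le p(0)+\lambda$. For $t\in S_r$, the inequality $|t-v|\le s$ is
equivalent to $\langle t,v/|v|\rangle\ge\sqrt{r^2-s^2}$, so it defines a
congruent cap. On that cap $p\le p(0)+\lambda+s^\beta$, that is, $U\ge x$.
\end{proof}

\begin{lemma}\label{sep}
Let $\lambda,\lambda'\in[0,\infty]$ and $0<c\le2$. If $p\in\Hh_\lambda$,
$g\in\Hh_{\lambda'}$ and $g(0)-p(0)\ge2c$, then
\[
 \|g-p\|^2\ge2J_\lambda(c)+2J_{\lambda'}(c).
\]
\end{lemma}

\begin{proof}
On $S_r$, let $U$ and $V$ be the functions that Lemma~\ref{cap} associates
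with $p$ and with $-g$. Then $g-p\ge2c-2r^\beta+U+V$. The function
$\Phi_r(x)=(2c-2r^\beta+x)_+^2$ is convex and nondecreasing, and $U,V\ge0$.
Hence
\[
 (g-p)^2\ge\Phi_r(U+V)\ge\Phi_r(U)+\Phi_r(V)-\Phi_r(0).
\]
Integrate over $S_r$, apply Lemma~\ref{cap}, and integrate over $r\le R$.
We have $\Phi_r(0)=4(c-\Delta_\infty)_+^2$. Also $\Phi_r(U_\lambda)$ equals
$4(c-\Delta_\lambda)_+^2$ where $t_d<0$ and $\Phi_r(0)$ elsewhere. These
expressions are even in $t_d$, and they vanish outside $B$ because
$\Delta_\lambda\ge|t|^\beta/2$ and $R^\beta\ge2c$. Therefore
\[
 \|g-p\|^2\ge(2J_\lambda+2J_\infty)+(2J_{\lambda'}+2J_\infty)-4J_\infty ,
\]
with all terms evaluated at $c$.
\end{proof}

We need a slightly more general form of the rule \eqref{rule}. Given
finitely many triples $(\lambda_i,b_i,c_i)$, put
\begin{equation}\label{rule2}
 T(Z)=\sup\{p(0)-c_i:\ p\in\Hh_{\lambda_i},\ \|Z-p\|<b_i\},
\end{equation}
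where the supremum is over $i$ and $p$. If the set is empty, let $T(Z)$ be
the mean of $Z$. The rule is lower semicontinuous on the open set where
the supremum is used, so it is Borel. It differs from the mean of $Z$ by a
bounded amount, and hence
\begin{equation}\label{growth}
 |T(Z)-p(0)|\le C(1+\|Z-p\|)\qquad\text{for all }p\in\Hh_\infty .
\end{equation}

\begin{lemma}\label{helly}
Suppose that $0<c_i\le2$ and that, for all $i$ and $l$,
\begin{equation}\label{pair}
 (b_i+b_l)^2\le2J_{\lambda_i}\Big(\frac{c_i+c_l}2\Big)
 +2J_{\lambda_l}\Big(\frac{c_i+c_l}2\Big).
\end{equation}
Then $|T(Z)-p(0)|\le c_i$ whenever $p\in\Hh_{\lambda_i}$ and
$\|Z-p\|<b_i$.
\end{lemma}

\begin{proof}
By definition $T(Z)\ge p(0)-c_i$. If $g\in\Hh_{\lambda_l}$ and
$\|Z-g\|<b_l$, then $\|g-p\|<b_i+b_l$. By Lemma~\ref{sep} and \eqref{pair},
$g(0)-c_l<p(0)+c_i$. Now take the supremum over $l$ and $g$.
\end{proof}

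The following lemma converts a guarantee for a rule into a risk bound.

\begin{lemma}\label{transfer}
Let $b_1>\sqrt I$ and $b_2>\sqrt{\theta I}$. Let $T$ satisfy
\eqref{growth}, and suppose that $|T(Z)-p(0)|\le c$ whenever
\[
 p\in\Hh_\lambda\text{ and }\|Z-p\|<b_1,\qquad\text{or}\qquad
 p\in\Hh_\infty\text{ and }\|Z-p\|<b_2 .
\]
Then for all sufficiently small $\eta$, the estimator \eqref{estimator}
satisfies
\[
 \limsup_{n\to\infty}r_n(\hat f,\mathcal T_n(\lambda))
 \le w((c+\eta^\beta)C_0).
\]
If $b_2>\sqrt I$, the same bound holds on $\Lambda(\beta,L)$.
\end{lemma}

\begin{proof}
\emph{Bias.} The map $e_j$ is $h\kappa_n$-Lipschitz on $B$, where
$1\le\kappa_n\to1$ and $\kappa_n$ does not depend on $j$. So
\[
 p_j=a^{-1}\big(f(z_j)+\kappa_n^{-\beta}(f\circ e_j-f(z_j))\big)
\]
belongs to $\Hh_\infty$, and it differs from $f\circ e_j/a$ by $o(1)$
uniformly. Put $\zeta_j=Z_j-\E Z_j$. By \eqref{design},
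$\|\E Y-f\|_\infty=o(a)$. Hence, uniformly in $f$ and $j$,
\begin{equation}\label{bias}
 \|Z_j-p_j\|\le\|\zeta_j\|+\eta^\beta(\vol B)^{1/2}+o(1).
\end{equation}

\emph{Noise.} The Gaussian vector $\zeta_j$ lies in the range of $\Pi$,
whose dimension is fixed. For a unit vector $\varphi$ in that range,
Cauchy--Schwarz and \eqref{calib} give
\begin{align*}
 {\rm var}\langle\zeta_j,\varphi\rangle
 &=\frac{\sigma^2}{a^2}\sum_i\Big(\int_{e_j^{-1}E_i}\varphi\Big)^2
 \le\frac{\sigma^2}{a^2}\max_i\vol(e_j^{-1}E_i)\\
 &\le\frac{(1+o(1))I}{2\log N}.
\end{align*}
By Chernoff's bound, for each $\epsilon>0$ and all large $n$,
\begin{equation}\label{tail}
 \Pp(\|\zeta_j\|>b)\le C_{\epsilon,\eta}\,N^{-(1-\epsilon)b^2/I}
 \qquad\text{for all }b\ge0 .
\end{equation}

\emph{Exceptional points.} Let $f\in\mathcal T_n(\lambda)$, and call $j$
exceptional if $p_j\notin\Hh_\lambda$. Then some geodesic ball about $z_j$
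of radius at most $Rh$ satisfies the hypothesis of Lemma~\ref{wells} with
$s=\lambda a$. A ball of radius $2Rh$ contains at most $C_\eta$ of the
points $z_l$. So we can select a fraction $1/C_\eta$ of the exceptional
points whose balls are disjoint. It follows that there are at most
$2C_\eta K_n=N^{\theta+o(1)}$ exceptional indices. They depend on $f$ but
not on the noise. In all there are $m\le C_\eta h^{-d}\le N$ indices.

\emph{Conclusion.} Choose $b_1'\in(\sqrt I,b_1)$ and
$b_2'\in(\sqrt{\theta I},b_2)$. By \eqref{tail} and a union bound, with
probability tending to one uniformly in $f$, we have $\|\zeta_j\|\le b_1'$
for all $j$ and $\|\zeta_j\|\le b_2'$ for all exceptional $j$. On this
event, for small $\eta$ and large $n$, \eqref{bias} gives
$|aT(Z_j)-f(z_j)|\le ca$ for every $j$. Since $|f-f(z_j)|\le\eta^\beta a$
on $A_j$, we obtain $\|\hat f-f\|_\infty\le(c+\eta^\beta)a$.

In all cases $\|\hat f-f\|_\infty/a\le C(1+\max_j\|\zeta_j\|)$ by
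\eqref{growth}. By \eqref{tail}, each moment of the right side is bounded
in $n$. So the complementary event contributes $o(1)$ to the risk, by
Cauchy--Schwarz. If $b_2>\sqrt I$, take $b_2'>\sqrt I$. Then the
exceptional indices need not be counted, and the argument applies to every
$f\in\Lambda(\beta,L)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm.upper}]
The rule \eqref{rule} is \eqref{rule2} with the triples $(\lambda,b_1,c)$
and $(\infty,b_2,c)$, where $b_1^2=J_\lambda(c)>I$ and
$b_2^2=c^{1/\gamma}I>\theta I$. Condition \eqref{pair} reads
$(b_i+b_l)^2\le2b_i^2+2b_l^2$. Apply Lemmas~\ref{helly} and
\ref{transfer}.
\end{proof}

Letting $\eta\to0$ and $c\downarrow\max(c(\lambda),\theta^\gamma)$ gives
the upper bound in \eqref{m3}. The upper bounds in \eqref{m1} and
\eqref{m2} follow from \eqref{chain} with $K_n=\log n$.

\begin{proof}[\bf Proof of the upper bounds in Theorem~\ref{thm.adapt}]
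Let $1<c_1\le2$ and $c_2=q^{-\gamma}c_1$, and put
$b^2=J_\infty(c_1)=J_0(c_2)>I$. Choose $\delta>0$ with $b-\delta>\sqrt I$
and $\delta^2\le J_\infty(c_2)$. We use \eqref{rule2} with the three triples
\[
 (\infty,b-\delta,c_1),\qquad(0,b-\delta,c_2),\qquad(\infty,\delta,c_2).
\]
The mean $\bar c=(c_1+c_2)/2$ is at least $q^{-\gamma/2}c_1$. So by
\eqref{J0}, $J_\infty(\bar c)\ge q^{-1/2}b^2$ and
$J_0(\bar c)\ge q^{1/2}b^2$. This gives the following bounds for the two
sides of \eqref{pair}.
\begin{center}
\begin{tabular}{c|c|c}
 $(i,l)$ & left side at most & right side at least\\ \hline
 $(1,1),(2,2)$ & $4b^2$ & $4b^2$\\
 $(1,2)$ & $4b^2$ & $2(q^{1/2}+q^{-1/2})b^2$\\
 $(1,3)$ & $b^2$ & $4q^{-1/2}b^2$\\
 $(2,3)$ & $b^2$ & $2b^2$\\
 $(3,3)$ & $4\delta^2$ & $4J_\infty(c_2)$
\end{tabular}
\end{center}
Since $q\le16$, Lemma~\ref{helly} applies. Now use Lemma~\ref{transfer}
twice. The first triple gives the bound $w((c_1+\eta^\beta)C_0)$ on
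$\Lambda(\beta,L)$. The other two give $w((c_2+\eta^\beta)C_0)$ on
$\mathcal T_n(0)$. A diagonal choice of $c_1\downarrow1$ and
$\eta\downarrow0$ completes the proof.
\end{proof}

\begin{proof}[\bf Proof of the upper bound in Theorem~\ref{thm.lin}]
Put $c=\ql^{-\gamma}$ and
\begin{equation}\label{kernel}
 K(t)=(c-\mu|t|^\beta)_+ .
\end{equation}
Since $\mu\ge1/2$, the kernel $K$ is supported in $B$. Also
$\|K\|^2=c^{1/\gamma}\mu^{-d/\beta}I=I$. The rule $T(Z)=\int KZ/\int K$
satisfies \eqref{growth} and makes \eqref{estimator} linear.

Let $p\in\Hh_0$. The mean of $U_0$ on $S_r$ is $(1-\mu)r^\beta$. By
Lemma~\ref{cap} with $\Phi(x)=x$, applied to $p$ and to $-p$, the mean of
$p-p(0)$ on $S_r$ is at most $\mu r^\beta$ in absolute value. As
$\int\mu|t|^\beta K=c\int K-I$, we get
\[
 |T(Z)-p(0)|\le c+\frac{\sqrt I\,(\|Z-p\|-\sqrt I)}{\int K}.
\]
For every $p\in\Hh_\infty$,
\[
 |T(p)-p(0)|\le\frac{\int|t|^\beta K}{\int K}
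 =\frac c\mu\cdot\frac{d}{d+2\beta}\le c
\]
by \eqref{mu}, and so $|T(Z)-p(0)|\le c+C\|Z-p\|$. For any $\delta>0$,
Lemma~\ref{transfer} now applies with $\lambda=\theta=0$,
$b_1=\sqrt I+\delta$, $b_2=\delta$, and $c+C\delta$ in place of $c$. Let
$\eta\to0$ and then $\delta\to0$.
\end{proof}

\subsection{The lower bound}
We now build large families of indistinguishable functions that all have
the topology of $f_0$.

Fix $0<\alpha<1$ and $L_1$ with $\max(\alpha L,L_0)<L_1<L$. Let
$\epsilon>0$ be small enough that $\alpha^2(1+\epsilon)^d<1$. Near a
minimum of $f_0$ there is a point $o$ with
$0<\kappa:=|\nabla f_0(o)|<\epsilon L$. Take normal coordinates at $o$ with
first axis along $\nabla f_0(o)$, and replace the first coordinate by
$(f_0-f_0(o))/\kappa$. On a small coordinate ball $\U$ about $o$, the new
coordinates $x$ are $(1+\epsilon)$-bi-Lipschitz, and
\[
 f_0=f_0(o)+\kappa x^{(1)},\qquad|\nabla f_0|<\epsilon L,
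\]
where $x^{(1)}$ is the first coordinate. Fix a smooth function
$\chi_0:\M\to[0,1]$, with compact support in $\U$ and equal to $1$ on a
smaller ball $\U'$.

Let $k$ be a large integer. Let $t_1,\dots,t_m$ be the points of
$2\pi k^2\Z^d$ for which the ball $|x/h-t_j|\le k^2$ lies in $\U'$. These
balls are disjoint, and $\log m/\log N\to1$.

\begin{lemma}\label{cube}
Let $G$ be continuous and supported in $\{|t|\le k\}$, with $G(0)>0$, and
put $G_j(x)=aG(x/h-t_j)$. Let $m'\le m$ satisfy
$\log m'/\log N\to\theta'>0$, and suppose that
$(1+\epsilon)^d\int G^2<\theta'I$. For any bounded functions $F_*=F_{*,n}$,
put $F_\vartheta=F_*+\sum_{j\le m'}\vartheta_jG_j$ for
$\vartheta\in\{\pm1\}^{m'}$. Then
\[
 \inf_{\hat f}\max_\vartheta
 \Pp_{F_\vartheta}\big(\|\hat f-F_\vartheta\|_\infty\ge aG(0)\big)\to1 .
\]
\end{lemma}

\begin{proof}
Put $s_j^2=\sigma^{-2}\sum_iG_j(x_i)^2$. By \eqref{design}, the uniform
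continuity of $G$, and \eqref{calib}, there is a $\delta>0$ such that for
all $j$ and all large $n$,
\[
 s_j^2\le\frac{2\log N}{I}\Big((1+\epsilon)^d\int G^2+o(1)\Big)
 \le(2-\delta)\log m' .
\]
An error smaller than $aG(0)$ reveals every $\vartheta_j$, as the sign of
$\hat f-F_*$ at $ht_j$. Give $\vartheta$ the uniform prior. The supports of
the $G_j$ are disjoint, so the signs are independent a posteriori. With
$\xi$ standard normal, the best probability of recovering all of them is
\[
 \prod_{j\le m'}\big(1-\Pp(\xi>s_j)\big)
 \le\exp\Big(-m'\,\Pp\big(\xi>\sqrt{(2-\delta)\log m'}\,\big)\Big)\to0 .
 \qedhere
\]
\end{proof}

Fix a smooth radial function $\chi:\R^d\to[0,1]$, supported in the unit
ball, with $\chi(0)=1$. Put $H=2\|\nabla\chi\|_\infty$. For a pair
$S=(S^-,S^+)$ of smooth functions $\R^d\to[-1,1]$ and for
$\vartheta\in\{\pm1\}^m$, define
\begin{align*}
 \Xi(t)&=H\sin(t_d/k)+\sum_{j=1}^m\chi\Big(\frac{t-t_j}k\Big)
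  S^{\vartheta_j}(t-t_j),\\
 F_\vartheta[S]&=f_0+\alpha a\,\chi_0(x)\,\Xi(x/h).
\end{align*}
The sine corrugates $f_0$, and the patterns $S^\pm$ sit on the rising
slopes. The family $F_\vartheta[S]$ has the form required in
Lemma~\ref{cube}, with $m'=m$ and
\begin{equation}\label{G}
 G=\alpha\,\chi(\cdot/k)\,(S^+-S^-)/2 .
\end{equation}

\begin{lemma}\label{embed}
If $\epsilon$ is small enough and $k$ is large enough, then the following
hold for all large $n$ and all $\vartheta$.

{\rm(a)} If $S^\pm$ are $1$-H\"older, then
$F_\vartheta[S]\in\Lambda(\beta,L_1)$.

{\rm(b)} If $S^\pm$ are nondecreasing in $t_d$, then
$F_\vartheta[S]=f_0\circ\phi$ for a diffeomorphism $\phi$ of $\M$.
\end{lemma}

\begin{proof}
Write $F_\vartheta[S]=f_0+g$, so that $\|g\|_\infty=O(a)\to0$.

(a) The functions $H\sin(t_d/k)$ and $\chi(\cdot/k)$ have H\"older
constants at most $Ck^{-\beta}$. The terms of the sum in $\Xi$ are bounded
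by $1$, and their supports are more than $k$ apart. So $\Xi$ has H\"older
constant at most $1+Ck^{-\beta}$, where $C$ depends only on $\chi$. Since
$a=Lh^\beta$, the H\"older constant of $g$ on $\M$ is at most
\[
 \alpha L(1+\epsilon)(1+Ck^{-\beta})+O(a)\le L_1-\epsilon L .
\]
If $\beta=1$, then $f_0+g$ is locally $L_1$-Lipschitz both on $\U$ and off
the support of $\chi_0$, and hence it is $L_1$-Lipschitz. If $\beta<1$,
there is a $\rho_0>0$ such that
$|f_0(x)-f_0(z)|\le\epsilon L\rho(x,z)^\beta$ for $\rho(x,z)\le\rho_0$,
because $f_0$ is smooth. This settles such pairs. For the other pairs, use
$f_0\in\Lambda(\beta,L_0)$ and $2\|g\|_\infty\le(L_1-L_0)\rho_0^\beta$.

(b) We claim that $F_s=f_0+sg$ has no critical point in $\U$ for
$0\le s\le1$. This is clear for $s=0$, so let $s>0$. On a ball
$|x/h-t_j|\le k$ we have $\chi_0=1$ and $\partial_df_0=0$, while
\[
 \partial_d\Xi\ge(H\cos1-\|\nabla\chi\|_\infty)/k>0 .
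\]
So $\partial_dF_s>0$ there. Outside these balls $\Xi$ depends only on
$t_d$, and $d\ne1$. So there
\[
 \partial_1F_s=\kappa+s\alpha a\,(\partial_1\chi_0)\,\Xi=\kappa+O(a)>0 .
\]
This proves the claim. We finish with Moser's path method \cite{Mo}. The
vector field $-g\nabla F_s/|\nabla F_s|^2$ is smooth and has compact
support in $\U$. Its flow $\phi_s$ satisfies
$\frac{d}{ds}F_s\circ\phi_s=0$. Hence $F_1=f_0\circ\phi_1^{-1}$.
\end{proof}

Below, to \emph{smooth} a function means to convolve it with a smooth
radial probability density supported in $|t|\le\epsilon^{1/\beta}$.
Smoothing preserves uniform bounds, the $1$-H\"older condition and
monotonicity in $t_d$. It does not increase $L^2$ norms, and it changes a
$1$-H\"older function by at most $\epsilon$.

\begin{proof}[\bf Proof of the lower bounds in \eqref{m1} and \eqref{m2}]
Let $c=c(\lambda)\le1$. With $D$ as in \eqref{ray}, put
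\[
 u=\min(|t|^\beta,\lambda+D^\beta)-c,\qquad v(t)=-u(-t),
\]
and
\[
 P^-=\min(u,\max(v,0)),\qquad P^+=\max(v,\min(u,0)).
\]
The functions $P^\pm$ are $1$-H\"older. They take values in $[-c,c]$,
because $u\ge-c$ and $v\le c$. Where $v\le u$, both equal the point of
$[v,u]$ nearest to $0$. Where $u<v$, we have $P^-=u$ and $P^+=v$. One of
$D(t)$ and $D(-t)$ is $|t|$, and the other is $|t'|$. Therefore
\begin{equation}\label{lens}
 (P^+-P^-)/2=(v-u)_+/2=(c-\Delta_\lambda)_+ .
\end{equation}

Define $Q^\pm$ by the same formulas, with $u$ replaced by
$\tilde u=D^\beta+\lambda/2-c$ and $v$ by $-\tilde u(-t)$. These two
functions are nondecreasing in $t_d$, and hence so are $Q^\pm$. Again
$|Q^\pm|\le c$. Since $D\le|t|$, we have $|u-\tilde u|\le\lambda/2$, and
so $|P^\pm-Q^\pm|\le\lambda/2$.

Smooth all four functions and keep their names. By Lemma~\ref{embed},
$F_\vartheta[P]$ belongs to $\Lambda(\beta,L)$ and is within $\lambda a/2$
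of $F_\vartheta[Q]=f_0\circ\phi$. By \eqref{stab} it belongs to
$\mathcal B_n(\lambda)$. If $\lambda=0$, then $P=Q$, and it belongs to
$\mathcal O$. By \eqref{lens}, the function \eqref{G} for $S=P$ satisfies
\[
 G(0)\ge\alpha(c-\epsilon),\qquad\int G^2\le\alpha^2J_\lambda(c)=\alpha^2I .
\]
Lemma~\ref{cube} with $\theta'=1$ gives
$\liminf r_n\ge w(\alpha(c-\epsilon)C_0)$ on these classes. Let
$\epsilon\to0$ and then $\alpha\to1$.
\end{proof}

\begin{proof}[\bf Proof of the lower bound in \eqref{m3}]
The bound $w(c(\lambda)C_0)$ follows from \eqref{m2} and \eqref{chain},
since any Morse function can be scaled to serve as $f_0$. For the other
bound we may assume $\theta>0$. Take
\[
 F_*=0,\qquad G=\alpha(\theta^\gamma-|t|^\beta)_+,\qquad
 m'=\min(m,\lfloor K_n/3\rfloor).
\]
Then $\int G^2=\alpha^2\theta I$. For large $k$, every $F_\vartheta$ belongs
to $\Lambda(\beta,L)$.

As the level rises, the nonempty sublevel sets of $F_\vartheta$ pass through
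at most three stages. They are first disjoint balls, one for each negative
sign. Next they are the complement of disjoint balls, one for each positive
sign. Finally they are all of $\M$. Within each stage the inclusions are
homotopy equivalences. So $\nu(F_\vartheta,0)$ is at most the sum of the
total Betti numbers of the three stages, which is at most
$m'+2\dim H_*(\M)\le K_n$ for large $n$. Thus
$F_\vartheta\in\mathcal T_n(\lambda)$. Lemma~\ref{cube} with
$\theta'=\theta$ gives the bound $w(\alpha\theta^\gamma C_0)$. Let
$\alpha\to1$.
\end{proof}

This completes the proof of Theorem~\ref{thm.main}. It also completes that
of Theorem~\ref{thm.adapt}, where the lower bound on $\Lambda(\beta,L)$ is
the case $\theta=1$ of \eqref{m3}.

\begin{proof}[\bf Proof of the lower bound in Theorem~\ref{thm.lin}]
The risk of a linear estimator is convex in $f$. We show that averages of
members of $\mathcal O$ contain a family built from the kernel
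\eqref{kernel}.

Let $c=\ql^{-\gamma}$ and $r_0=(c/\mu)^{1/\beta}$. Let ${\rm pr}$ be the
nearest-point projection onto the ball $|t|\le r_0$, and put
\[
 P^-(t)=D({\rm pr}\,t)^\beta-c,\qquad P^+(t)=-P^-(-t).
\]
These functions are $1$-H\"older, and they take values in $[-c,c]$ because
$\mu\ge1/2$. For $t'\ne0$ we have
$D({\rm pr}\,t)=\min(D(t),r_0D(t)/|t|)$, and both terms are nondecreasing
in $t_d$. By continuity $P^\pm$ are nondecreasing in $t_d$ everywhere. The
mean of $D^\beta$ on $S_r$ is $\mu r^\beta$, so the spherical mean of
$P^\pm$ is $\pm K$. Smooth $P^\pm$, and put $F_\vartheta=F_\vartheta[P]$.
By Lemma~\ref{embed}, $F_\vartheta\in\mathcal O\cap\Lambda(\beta,L_1)$.

We rotate the patterns by slow spirals, as in \cite{Jo}. Choose a smooth
function $\tau$, equal to $1$ on $[0,k]$ and to $0$ near $[k^2,\infty)$,
with $|s\tau'(s)|\le2/\log k$. For $O\in SO(d)$, choose measurably a skew
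matrix $X$ with $e^X=O$ and operator norm at most $\pi$. Let $\Theta_O$ be
the diffeomorphism of $\M$ given by
\[
 h(t_j+t)\longmapsto h\big(t_j+e^{\tau(|t|)X}t\big),\qquad|t|\le k^2,
\]
and by the identity elsewhere. Its Lipschitz constant is at most
$(1+\epsilon)^2(1+2\pi/\log k)$. Since $L_1<L$, we have
$F_\vartheta\circ\Theta_O\in\mathcal O$ for small $\epsilon$ and large $k$.

Let $\bar F_\vartheta=\int F_\vartheta\circ\Theta_O\,dO$, the average with
respect to Haar measure. On the ball $|x/h-t_j|\le k$, which contains the
support of $G_j$, the map $\Theta_O$ is the rotation $O$. So the family
$\bar F_\vartheta$ has the form required in Lemma~\ref{cube}, with $G$
replaced by its spherical mean $\bar G$. This mean is $\alpha\chi(\cdot/k)$
times the smoothing of $K$. Hence $\bar G(0)\ge\alpha(c-\epsilon)$ and
$\int\bar G^2\le\alpha^2I$.

For a linear estimator and a fixed noise vector, the error at
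$\bar F_\vartheta$ is the average of the errors at
$F_\vartheta\circ\Theta_O$. By the triangle inequality and
Lemma~\ref{cube},
\[
 \sup_{f\in\mathcal O}\E\|\hat f-f\|_\infty
 \ge\max_\vartheta\E_{\bar F_\vartheta}\|\hat f-\bar F_\vartheta\|_\infty
 \ge(1-o(1))\,\alpha(c-\epsilon)\,a ,
\]
uniformly over linear estimators. Let $\epsilon\to0$ and then
$\alpha\to1$.
\end{proof}

\appendix

\section{The Constants}

For $s>-1$, let $W(s)=\int_0^{\pi/2}\cos^s\varphi\,d\varphi$. This function
is strictly decreasing, and
\[
 W(s)=\frac{s+2}{s+1}W(s+2),\qquad (s+1)W(s)W(s+1)=\frac\pi2 .
\]
Consequently $(s+1)W(s)$ is increasing, and for $s>0$,
\begin{equation}\label{wallis}
 \sqrt{\pi/(2s+2)}<W(s)<\sqrt{\pi/(2s)} .
\end{equation}
For $\omega$ uniform on $\mathbb S^{d-1}$ we can write
$|\omega'|=\cos\varphi$, where $\varphi$ has density
$\cos^{d-2}\varphi/W(d-2)$ on $[0,\pi/2]$.

For $\beta=1$, the substitution $x=\tan(\varphi/2)$ gives
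\begin{align*}
 q(d,1)&=\frac{2\int_0^1(1+x^2)(1-x^2)^{d-2}dx}{W(d-2)}\\
 &=\frac{4W(2d-3)-2W(2d-1)}{W(d-2)}=\frac{2W(2d-1)}{W(d)} .
\end{align*}
So $q(2,1)=16/(3\pi)$ and $q(3,1)=8/5$, and $q(d,1)>\sqrt2$ by
\eqref{wallis}.

The quantity $\Delta_0(\omega)^{1/\beta}$ is the power mean of order
$\beta$ of $1$ and $|\omega'|$. It increases with $\beta$ and is at least
$|\omega'|^{1/2}$. Hence $q$ decreases with $\beta$, and for $d\ge3$,
\[
 \sqrt2<q(d,\beta)\le\frac{W(d/2-2)}{W(d-2)}
 =\frac{d}{d-2}\cdot\frac{W(d/2)}{W(d-2)}
 \le\frac{\sqrt{2d(d-1)}}{d-2}.
\]
The last expression is at most $\sqrt{12}$ and tends to $\sqrt2$. For $d=2$
and an integer $l\ge1$, the bound $\cos\varphi\ge1-2\varphi/\pi$ gives
\[
 q(2,1/l)\le4^l\int_0^1(1+x^{1/l})^{-2l}dx
 =4^l\Big/\binom{2l}{l}\le2\sqrt l .
\]
Thus $q\le16$ for $\beta\ge1/64$.

Finally, $\mu=\frac12(1+W(d-2+\beta)/W(d-2))$. Since $(s+1)W(s)$ is
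increasing and $d\ge2$,
\begin{equation}\label{mu}
 \mu\ge\frac{W(d-2+\beta)}{W(d-2)}\ge\frac{d-1}{d-1+\beta}
 \ge\frac d{d+2\beta}.
\end{equation}
The moments $\int\omega_d^2\,d\omega=1/d$ and
$\int\omega_d^4\,d\omega=O(d^{-2})$ give $\mu=1-\beta/(4d)+O(d^{-2})$.
Therefore $\ql\to e^{1/4}$ as $d\to\infty$.

\end{document}
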